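# Average Consensus With Bounded Signals Over Noisy Directed Links Without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus algorithms for noisy links use time-varying gains, and usually presume that all agents read these gains from one clock. This article asks whether the exact average can be computed with *bounded signals* when there is no common clock and an adversary decides when each link delivers. For linear protocols with identical agents we determine the exact cost on a directed ring. With $n$ agents and inputs in $\mathbb R^p$, such a protocol exists if and only if each message has at least $p(n-1)$ real entries, enough to carry the data of all other agents. With $p+1$ entries, exactness is possible if the signals may grow. We then remove the obstruction with one more entry, through which the agents regulate the weight given to their own inputs. The resulting algorithm has bounded signals and converges almost surely to the exact average on every strongly connected graph. It allows unbounded delays, arbitrary initialization and independently chosen gains.

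*Keywords*: average consensus, push sum, communication noise, directed graphs, total asynchrony, lower bounds.

## I. Introduction

Average consensus lets a network of sensors, generators or vehicles learn a global quantity from local exchanges. On directed graphs the standard tool is PushSum [2]. It depends on two conserved sums, which additive noise destroys. Khatana and Salapaka [1] proposed NR-PushSum, which attenuates received values by a gain $\beta(k)$ and *tethers* each agent to its noise-free input with a weight $\theta(k)$. They emphasize that each agent can set these weights locally. However, all agents use the same $\beta(k)$ and $\theta(k)$, so all must know $k$. The clock is global information.

Related work falls into three groups.

(i) *Noise, with a common clock.* Decreasing gains yield agreement on a random value, and averaging repeated runs reduces the error [4]. Inputs are re-injected in [5]. Noise-robust optimization methods for unbalanced graphs, which cover averaging, appear in [6]–[8]. The method of [7] attains mean square error $O(k^{-1+\epsilon})$.

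(ii) *Asynchrony, without noise.* Running sums make PushSum tolerate lost packets [9], with gaps between deliveries that may grow logarithmically [10]. Unbounded random delays are treated in [11]. Consensus propagation [12] and the methods of [13] tolerate *total asynchrony* [3] on undirected graphs, and converge to approximations of the desired value.

(iii) *Noise with local clocks.* The scheme of [14] corrects the bias caused by unequal but comparable update rates. In [15], randomly paired agents use locally decreasing gains and agree on a value that need not be the average.

We know of no earlier algorithm that is exact under both link noise and total asynchrony. Known lower bounds for averaging, such as [16], [17], concern finite memory or convergence time. This leaves two questions.

1. Can NR-PushSum, or any linear protocol, be exact with bounded signals when each agent can count only its own receptions?
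2. If not, how much must be added?

The contributions are as follows.

1. **A sharp threshold for linear protocols (Theorem 3).** On a directed ring, exactness and bounded signals are compatible if and only if messages have at least $p(n-1)$ entries. The lower bound allows unlimited memory, arbitrary time-varying coefficients, knowledge of the ring and any nonlinear readout. With a common clock, $p$ entries suffice.
2. **An algorithm with $p+2$ entries (Theorem 1).** *Self-Timed PushSum* (ST-PushSum) is exact and has bounded signals on every strongly connected graph. The scheduler may adapt to past noise. The agents need no bound on the network size, the delays or the noise variance.
3. **The cost of remaining linear (Theorem 2).** If every agent sets its tether weight equal to its own gain, NR-PushSum is exact with $p+1$ entries, but its signals are unbounded.

Three ingredients are borrowed. The tether is from [1]. The separation of filtered noise from an asynchronous iteration follows Tsitsiklis [18]. Our timing rule is a real-valued version of the "minimum plus one" rule for clock unison [19].

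Section II gives the model, Section III the algorithm and Section IV its analysis. Section V treats linear protocols, and Section VI concludes.

## II. Definitions, Notations and Problem Description

### A. Definitions and notations

The graph $\mathcal G(\mathcal V,\mathcal E)$ has $n\ge2$ agents and no self-loops. A link from $j$ to $i$ is written $e=(i,j)$. The in- and out-neighbors of $i$ form the sets $\mathcal N_i^I$ and $\mathcal N_i^O$. Norms are Euclidean, and $[t]_+=\max\{t,0\}$. Round brackets index global steps, while square brackets count the deliveries on one link.

**Assumption 1.** The graph is strongly connected. The matrix $P=[p_{ij}]$ is column stochastic, and $p_{ij}>0$ exactly when $(i,j)\in\mathcal E$.

An example is $p_{ij}=1/|\mathcal N_j^O|$. By the Perron–Frobenius theorem there is $\pi>0$ with $P\pi=\pi$ and $\mathbf 1^\top\pi=1$, and the range of $I-P$ is $\mathbf 1^\perp$. Hence, for every $c\in\mathbb R^n$, the equation
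$$w-Pw=c-g\pi,\qquad g:=\mathbf 1^\top c,\tag{1}$$
has a solution $w$, to which any multiple of $\pi$ can be added.

### B. Setup

Agent $i$ holds $u_i\in\mathbb R^p$ and seeks $\bar u=\frac1n\sum_j u_j$. An index $k=0,1,\dots$, unknown to the agents, orders the events. At step $k$ the sender on link $e$ offers a message $s_e(k)$. If the link *delivers* at step $k$, the receiver obtains
$$s_e(\tau_e(k))+\eta_e(k),\qquad 0\le\tau_e(k)\le k.$$
The receiver knows which of its links delivered, but not $\tau_e(k)$. The delivery times and the indices $\tau_e(k)$ form the *schedule*.

**Assumption 2 (total asynchrony).** Almost surely, every link $e$ delivers infinitely often, and $\tau_e(k)\to\infty$ along its deliveries.

Messages may thus be lost, duplicated, reordered and delayed without bound.

**Assumption 3.** Let $\mathcal F_k$ be a filtration containing the history before step $k$ and the scheduling decisions at step $k$. Then $\mathbb E[\eta_e(k)\mid\mathcal F_k]=0$ and $\mathbb E[\|\eta_e(k)\|^2\mid\mathcal F_k]\le\sigma^2<\infty$.

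**Definition 1.** A protocol is *exact* if every agent's estimate converges almost surely to $\bar u$, for all inputs and schedules. It is *bounded* if, for each input, $\mathbb E\|s_e(k)\|$ has a bound independent of $k$ and of the schedule.

### C. NR-PushSum with summable gains

The update in [1], which permits self-weights $p_{ii}$, is
$$x_i\leftarrow x_i+\beta(k)\Big(\sum_{j\in\mathcal N_i^I}(p_{ij}x_j+\eta_{ij})-(1-p_{ii})x_i\Big)+\theta(k)u_i,\tag{2}$$
started at $x_i=u_i$. A denominator $y_i$ follows the same rule with $1$ in place of $u_i$, and the estimate is $z_i=x_i/y_i$.

In [1], the sequences $\beta(k)\in[0,1)$ and $\theta(k)\ge0$ are summable. This keeps the signals bounded, but it prevents consensus even with a common clock. Take two agents with $u_1>u_2$, all four weights equal to $1/2$, and no noise. Each step multiplies $x_1-x_2$ by $1-\beta(k)$ and adds $\theta(k)(u_1-u_2)$. Therefore, at all times,
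$$z_1-z_2\ \ge\ (u_1-u_2)\,\frac{\prod_{k\ge0}(1-\beta(k))}{1+\sum_{k\ge0}\theta(k)}\ >\ 0 .$$
Theorems 2 and 4 of [1] thus fail as stated. We use none of the convergence claims of [1].

## III. Average Consensus With a Self-Timed Tether

For each incoming link $e=(i,j)$, agent $i$ keeps a buffer $\hat s_e=(\hat x_e,\hat y_e,\hat\theta_e)\in\mathbb R^{p+2}$ with an arbitrary deterministic initial value. It also keeps the number $m_e(k)$ of deliveries before step $k$. If the $m$-th delivery occurs at step $k$, then
$$\hat s_e(k+1)=(1-\beta_e[m])\,\hat s_e(k)+\beta_e[m]\big(s_e(\tau_e(k))+\eta_e(k)\big).\tag{3}$$
At other steps the buffer is unchanged. Each link also has a sequence of *margins* $\rho_e[m]$, and we write $\rho_e(k)=\rho_e[m_e(k)]$.

From its buffers, agent $i$ computes
$$h_i=\max_{j\in\mathcal N_i^I}\big([\hat\theta_{ij}]_++\rho_{ij}\big),\qquad \theta_i=\frac{h_i}{1+h_i},\tag{4}$$
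$$x_i=(1-\theta_i)\sum_{j\in\mathcal N_i^I}\hat x_{ij}+\theta_iu_i,\qquad y_i=(1-\theta_i)\sum_{j\in\mathcal N_i^I}\hat y_{ij}+\theta_i.\tag{5}$$
On each outgoing link $(l,i)$ it offers $s_{li}=(p_{li}x_i,\ p_{li}y_i,\ \theta_i)$. Its estimate is $z_i=x_i/y_i$ if $y_i>0$, and $z_i=u_i$ otherwise. Equations (3)–(5) define ST-PushSum.

**Assumption 4.** For each link, the deterministic sequences $\beta[m]\in(0,1]$, $m\ge1$, and $\rho[m]>0$, $m\ge0$, satisfy
$$\sum_m\beta[m]=\infty,\qquad \rho[m]\to0,\qquad \rho[m]\ge\Big(1-\frac{\beta[m]}2\Big)\rho[m-1],\qquad \sum_m\frac{\beta[m]^2}{\rho[m]^2}<\infty .$$

No relation between different links is required. The Appendix constructs margins for any gains with $\sum\beta=\infty$ and $\sum\beta^2<\infty$. It also verifies the choice
$$\beta[m]=m^{\gamma-1},\qquad \rho[m]=m^{-2\gamma},\qquad \rho[0]=1,\qquad 0<\gamma<1/6.\tag{6}$$

**Remark 1.** Without noise and margins, (4) reads $1/\theta_i=1+\min_j 1/\hat\theta_{ij}$. An agent can weaken its tether only slightly beyond that of its most backward source, however often it updates. The margin preserves this property under noise. Given the $\theta_i$, the updates of $x$ and $y$ remain linear.

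## IV. Convergence Analysis

Assumptions 1–4 hold throughout this section, except in Remark 2.

### A. The buffers and the tether weights

Let $\tilde s_e=(\tilde x_e,\tilde y_e,\tilde\theta_e)$ follow (3) with the same messages, but without the term $\eta_e$ and starting from $(0,0,1)$. Put
$$W_e=\hat s_e-\tilde s_e,\qquad Z=\max_e\sup_k\frac{\|W_e(k)\|}{\rho_e(k)} .$$

**Lemma 1.**

(i) The vector $\tilde s_e(k)$ is a convex combination of $\tilde s_e(0)$ and $s_e(0),\dots,s_e(k-1)$. For every linear functional $\phi$, we have $\limsup_k\phi(\tilde s_e(k))\le\limsup_k\phi(s_e(k))$.

(ii) Almost surely $W_e(k)/\rho_e(k)\to0$. Moreover, $\mathbb EZ^2$ has a finite bound independent of the schedule.

*Proof.* (i) The first claim follows from (3). By Assumption 2, any finite set of messages is eventually no longer delivered. Each later delivery multiplies their total weight, and that of $\tilde s_e(0)$, by $1-\beta_e[m]$. These weights tend to zero because $\sum\beta_e=\infty$. The second claim follows.

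(ii) Fix a link, index by deliveries, and set $V[m]=W[m]/\rho[m]$. Then
$$V[m]=\lambda_mV[m-1]+\frac{\beta[m]}{\rho[m]}\eta[m],\qquad \lambda_m=\frac{(1-\beta[m])\rho[m-1]}{\rho[m]}\in\Big[0,\,1-\frac{\beta[m]}2\Big].$$
Delivery times are stopping times. Hence
$$M[m]=V[0]+\sum_{l\le m}\frac{\beta[l]}{\rho[l]}\eta[l]$$
is a martingale bounded in $L^2$, and it converges almost surely.

The difference $D=M-V$ satisfies $D[0]=0$ and $D[m]=\lambda_mD[m-1]+(1-\lambda_m)M[m-1]$. Since $\prod_{m\ge m_0}\lambda_m=0$ for every $m_0$, the sequence $D$ has the same limit as $M$. Thus $V\to0$.

Also, $D[m]$ is a convex combination of $0$ and earlier values of $M$, so $\sup\|V\|\le2\sup\|M\|$. Doob's inequality gives
$$\mathbb E\sup_m\|V[m]\|^2\le16\Big(\|V[0]\|^2+\sigma^2\sum_m\frac{\beta[m]^2}{\rho[m]^2}\Big).$$
Summing over the links bounds $\mathbb EZ^2$. ∎

The proof uses only (3). It therefore applies to messages of any length and to any starting value of $\tilde s_e$.

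**Lemma 2.** Almost surely $\theta_i(k)\to0$ for every $i$.

*Proof.* Let $L=\max_i\limsup_k\theta_i(k)\in[0,1]$. By Lemma 1, $\limsup_k\hat\theta_e(k)\le L$ on every link. Since the margins vanish, $\limsup_kh_i(k)\le L$. Now (4) gives $L\le L/(1+L)$, so $L=0$. ∎

### B. Convergence to the exact average

Noise, loss and duplication rule out conservation of mass. We replace it by an affine inequality between the entries of a message. Such an inequality survives any delay and any averaging of messages.

**Lemma 3.** Fix $a\in\mathbb R^p$ and $b\in\mathbb R$. Put
$$f_i=a^\top x_i+by_i,\qquad c_i=a^\top u_i+b,\qquad g=\sum_ic_i .$$
Suppose that $\|W_e(k)\|\le\rho_e(k)/2$ for all $e$ and all $k\ge k_0$. Then there is $w\in\mathbb R^n$ such that
$$f_i(k)\le g\pi_i+w_i\theta_i(k)\qquad\text{for all } i \text{ and } k.\tag{7}$$
If $k_0=0$, then $w$ depends only on $P$, $u$, $a$ and $b$.

*Proof.* Take a solution $w$ of (1). Since $\pi>0$ and $\theta_i(k)>0$, adding a large multiple of $\pi$ ensures three properties:

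- $p_{ij}w_j\ge\|(a,b)\|$ on every link;
- $g\pi_j+w_j\ge0$ for every $j$;
- (7) holds for $k<k_0$.

Let $k\ge k_0$, and assume (7) at all earlier steps. For a link $(i,j)$, consider the half-space
$$\{(x,y,\theta):\ a^\top x+by\le p_{ij}(g\pi_j+w_j\theta)\}.$$
It contains $(0,0,1)$ and all earlier messages on that link. By Lemma 1(i) it contains $\tilde s_{ij}(k)$. Omitting the argument $k$, we obtain
$$\begin{aligned}a^\top\hat x_{ij}+b\hat y_{ij}&\le p_{ij}(g\pi_j+w_j\tilde\theta_{ij})+\|(a,b)\|\,\rho_{ij}/2\\&\le p_{ij}\big(g\pi_j+w_j(\hat\theta_{ij}+\rho_{ij})\big)\\&\le p_{ij}(g\pi_j+w_jh_i).\end{aligned}$$
The second line uses $\tilde\theta_{ij}\le\hat\theta_{ij}+\rho_{ij}/2$ and the first property. Sum over $j$, and use $P\pi=\pi$ and $(1-\theta_i)h_i=\theta_i$. Then (5) and (1) give
$$f_i\le(1-\theta_i)g\pi_i+\theta_i\big((Pw)_i+c_i\big)=g\pi_i+\theta_iw_i .$$
This completes the induction. ∎

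**Theorem 1.** ST-PushSum is exact and bounded. More precisely:

(i) Almost surely there is a finite random $K$ such that, for all $i$ and $k$,
$$\|x_i(k)-n\pi_i\bar u\|+|y_i(k)-n\pi_i|\le K\theta_i(k).\tag{8}$$
Consequently $\|z_i(k)-\bar u\|=O(\theta_i(k))$, which tends to zero.

(ii) The quantity $\mathbb E\sup_k\|s_e(k)\|^2$ has a finite bound independent of the schedule.

*Proof.* (i) By Lemma 1(ii), the hypothesis of Lemma 3 holds almost surely for some $k_0$. Applying that lemma with $(a,b)$ equal to each signed coordinate vector of $\mathbb R^{p+1}$ gives (8). By Lemma 2, $y_i\to n\pi_i>0$, and the claim about $z_i$ follows.

(ii) Write $X_i=(x_i,y_i)$ and $U_i=(u_i,1)$, and put
$$\Lambda=\max_i\frac{\|U_i\|+nZ}{\pi_i}.$$
We show by induction on $k$ that $\|X_i(k)\|\le\Lambda\pi_i$.

If this holds before step $k$, Lemma 1(i) gives $\|(\tilde x_{ij},\tilde y_{ij})\|\le p_{ij}\Lambda\pi_j$ at step $k$. Also $\|W_{ij}\|\le Z\rho_{ij}\le Zh_i$. Hence, by (5),
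$$\|X_i(k)\|\le\frac{\Lambda\pi_i+h_i(nZ+\|U_i\|)}{1+h_i}\le\Lambda\pi_i .$$
Since $\theta_i<1$, Lemma 1(ii) finishes the proof. ∎

No rate in $k$ can hold for all schedules, since the scheduler may pause arbitrarily long. When deliveries are regular, the rate is polynomial.

**Corollary 1.1.** Use (6) on every link. Suppose that, for some $\Delta$ unknown to the agents, every link delivers in every $\Delta$ consecutive steps and $k-\tau_e(k)\le\Delta$. Then $\|z_i(k)-\bar u\|=O(k^{-\gamma})$ almost surely.

*Proof.* We have $\lfloor k/\Delta\rfloor\le m_e(k)\le k$ and $Z<\infty$. So there is a finite random $C$ with
$$h_j(k)\le\max_e\tilde\theta_e(k)+Ck^{-2\gamma}\qquad(k\ge1).\tag{9}$$
Choose $k_1$ with $k_1^{\gamma}\ge16\Delta$ and $k_1^{2\gamma}\ge8C$. We claim that $\tilde\theta_e(k)\le(k_1/k)^\gamma$ for all $e$ and $k\ge1$. This holds for $k\le k_1$ because $\tilde\theta_e\le1$.

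Let $k>k_1$, assume the claim at earlier steps, and put $\Theta=(k_1/k)^\gamma$. At steps in $[k-2\Delta,k-1]$, every $\tilde\theta_e$ is at most $\Theta(1+4\Delta/k)$.

The last delivery on $e=(i,j)$ before step $k$ occurs in this interval. It carries a value $\theta_j(\tau)$ with $\tau$ in the same interval, and it uses a gain $\beta\ge k^{\gamma-1}$. The map $h\mapsto h/(1+h)$ is increasing and 1-Lipschitz on $[0,\infty)$, and its value at $\Theta$ is at most $\Theta-\Theta^2/2$. By (9),
$$\theta_j(\tau)\le\Theta\Big(1+\frac{4\Delta}k\Big)-\frac{\Theta^2}2+2Ck^{-2\gamma}\le\Theta\Big(1+\frac{4\Delta}k\Big)-\frac{\Theta^2}4 .$$
Since $\beta\Theta\ge k_1^\gamma/k\ge16\Delta/k$, it follows that
$$\tilde\theta_e(k)\le\Theta\Big(1+\frac{4\Delta}k-\frac{\beta\Theta}4\Big)\le\Theta .$$
The claim, (9) and Theorem 1(i) give the result. ∎

**Remark 2.** Article [1] considers arbitrary, possibly biased, noise with a known bound. Suppose that $\|\eta_e\|\le\delta$. Start the buffers at $(0,0,1)$, use any gains with $\sum\beta_e=\infty$, and set $\rho_e\equiv2\delta$. Then $\|W_e\|\le\delta$ always, so (8) holds with $K$ depending only on $P$ and $u$. The proof of Lemma 2 now gives $L\le(L+3\delta)/(1+L+3\delta)$, so $L\le\sqrt{3\delta}$. For small $\delta$, the limiting error is therefore $O(\sqrt\delta)$ under every schedule.

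## V. Comparison With Linear Protocols

### A. Exactness with growing signals

Delete the entry $\theta$ from messages and buffers, and replace (4)–(5) by
$$x_i=\sum_{j\in\mathcal N_i^I}\hat x_{ij}+u_i,\qquad y_i=\sum_{j\in\mathcal N_i^I}\hat y_{ij}+1.\tag{10}$$
If the links into $i$ deliver together with a common gain $\beta_i$, this is (2) with $p_{ii}=0$, where agent $i$ uses its own $\beta_i$ for both $\beta$ and $\theta$. In the synchronous noiseless case with unit gains and zero initial buffers, the estimates are the Chacon–Ornstein ratios $(\sum_tP^tu)_i/(\sum_tP^t\mathbf 1)_i$ [20].

**Theorem 2.** Under Assumptions 1–4, the protocol (3), (10) is exact, and $y_i(k)\to\infty$ almost surely.

*Proof.* Define $f_i$, $c_i$ and $g$ as in Lemma 3, and suppose that $g>0$. Let $w$ solve (1), and put
$$\varphi_i=\frac{f_i-w_i}{\pi_i},\qquad \tilde\varphi_{ij}=\frac{(a^\top\tilde x_{ij}+b\tilde y_{ij})/p_{ij}-w_j}{\pi_j}.$$
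By (10), (1) and $W_e\to0$,
$$\varphi_i=\sum_j\frac{p_{ij}\pi_j}{\pi_i}\,\tilde\varphi_{ij}+g+o(1).$$
The coefficients sum to one, so eventually $\varphi_i\ge\min_j\tilde\varphi_{ij}+g/2$.

Each $\tilde\varphi_{ij}$ is a convex combination of its initial value and earlier values of $\varphi_j$. By induction, all $\varphi_i$ are bounded below. By Lemma 1(i), the number $L=\min_i\liminf_k\varphi_i(k)$ satisfies $L\ge L+g/2$. Hence $L=\infty$, and $f_i\to\infty$.

The choice $(a,b)=(0,1)$ gives $y_i\to\infty$. Next let $a$ be a signed coordinate vector and $b=\epsilon-a^\top\bar u$ with $\epsilon>0$. Then $g=n\epsilon$, so eventually $a^\top(z_i-\bar u)>-\epsilon$. Thus $z_i\to\bar u$. ∎

### B. The cost of bounded signals

Consider the ring $1\to2\to\dots\to n\to1$. Each delivery has independent $\mathcal N(0,\sigma_0^2I_d)$ noise, with $\sigma_0>0$.

**Definition 2.** In a *linear protocol of width $d$*, an agent $i$ that has received $r[1],\dots,r[m]\in\mathbb R^d$, $m\ge0$, offers the message $b_{i,m}+S_m(u_i,r)\in\mathbb R^d$, where
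$$S_m(c,r)=B_mc+\sum_{l=1}^mH_{ml}\,r[l].$$
The vectors $b_{i,m}$ and matrices $B_m,H_{ml}$ are deterministic and may depend on $n$ and $\sigma_0$. The matrices are the same for all agents. The estimate is any measurable function of $i$, $u_i$ and $r[1],\dots,r[m]$.

The class includes (2) with any gain sequences indexed by local counts. It also includes such versions of running-sum methods, proportional-integral methods, iterate averaging and restarts.

A *sequential schedule* is a deterministic list of agents in which each appears infinitely often. At each step, the listed agent receives its predecessor's current message. Such a schedule has no delays and satisfies Assumption 2.

**Theorem 3.** An exact and bounded linear protocol of width $d$ exists on the ring if and only if
$$d\ge p(n-1).$$
Necessity holds even if only sequential schedules occur, and only agent $n$ must converge, in probability.

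The proof describes what an agent does when its predecessor's message stays fixed for a long time. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. We use three standard facts: limits along $\mathcal U$ are linear, they exist for bounded sequences in $\mathbb R^d$, and each is the limit of a subsequence.

Let $R\subset\mathbb R^d\times\mathbb R^p\times\mathbb R^d$ consist of the triples $(v,c,v')$ for which some sequence $r$, called a *witness*, satisfies
$$r[l]=v\ \text{ for all large } l,\qquad \lim_{m\to\mathcal U}S_m(c,r)=v'.$$
The set $R$ is a linear subspace, and hence closed.

A *chain of length $N$* is a list $v_0=0,c_1,v_1,\dots,c_N,v_N$ with $(v_{j-1},c_j,v_j)\in R$ for every $j$. Its *value* is $(v_N,\sum_jc_j)$. Let $Q_N\subset\mathbb R^d\times\mathbb R^p$ be the subspace of these values, with $Q_0=\{0\}$, and put
$$T_N=\{t\in\mathbb R^p:(0,t)\in Q_N\}.$$
Prefixing a zero step shows that $Q_N$ and $T_N$ increase with $N$. Their unions $Q_\infty$ and $T_\infty$ are subspaces.

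**Lemma 4.** If the protocol is bounded on sequential schedules, then $T_\infty=\mathbb R^p$.

*Proof.* Fix $c\in\mathbb R^p$, and take $u_1=c$ and all other inputs zero. Consider the run without noise and without the offsets $b_{i,m}$. It is the difference of the expected runs for the inputs $u$ and $0$. Its messages are therefore bounded by a constant $A$ for all sequential schedules. The same bound holds for every finite list of agents, since such a list extends to a schedule.

Fix $N$ and $\epsilon>0$. We build $N$ phases. In phase $j$ only the agent congruent to $j$ modulo $n$ receives; call its input $c_j$. Throughout the phase, its predecessor offers a fixed message $v'_{j-1}$. In the first phase this is $v_0'=0$, because $u_n=0$.

If phase $j$ continued forever, the active agent's receptions would be eventually equal to $v'_{j-1}$, and its messages would be bounded by $A$. They would have a limit $v_j$ along $\mathcal U$, with
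$$\|v_j\|\le A,\qquad (v'_{j-1},c_j,v_j)\in R .$$
End the phase when the agent's message is within $\epsilon$ of $v_j$, and call that message $v_j'$.

Now let $\epsilon\to0$ along a sequence on which $(v_1,\dots,v_N)$ converges. Since $R$ is closed, the limit is a chain with $\|v_N\|\le A$ and $\sum_jc_j=\lceil N/n\rceil c$. Thus $(v_N/\lceil N/n\rceil,\,c)\in Q_\infty$. Letting $N\to\infty$ gives $(0,c)\in Q_\infty$. ∎

**Lemma 5.** If agent $n$'s estimate converges in probability to $\bar u$ for all inputs and all sequential schedules, then $T_{n-1}=\{0\}$.

*Proof.* Take a chain of length $n-1$ with value $(0,t)$ and witnesses $r_1,\dots,r_{n-1}$. Set $c_n=0$ and $r_n\equiv0$. Since $v_{n-1}=0$, every $j\le n$ satisfies $r_j[l]=v_{j-1}$ for large $l$.

For $2\le j\le n$, choose integers $1\le\mu_j(1)<\mu_j(2)<\cdots$ such that
$$\|S_{\mu_j(l)}(c_{j-1},r_{j-1})-v_{j-1}\|\le2^{-l}.$$
There is a sequential schedule in which agent $j-1$ has had exactly $\mu_j(l)$ receptions when agent $j$ has its $l$-th. To construct it, request the receptions of agent $n$ one at a time. Before serving the $l$-th request for an agent $j\ge2$, recursively bring agent $j-1$ up to $\mu_j(l)$ receptions. Serve requests for agent $1$ immediately. Each request takes finitely many steps, and every agent appears infinitely often.

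Index the noise by receiver and reception number. Define the deterministic shifts
$$\zeta_1[l]=r_1[l],\qquad \zeta_j[l]=r_j[l]-S_{\mu_j(l)}(c_{j-1},r_{j-1})\quad(2\le j\le n).$$
They are square summable: for large $l$ we have $\zeta_1[l]=0$ and $\|\zeta_j[l]\|\le2^{-l}$.

Under this schedule, compare two runs. The first has inputs $(u_j)$ and noise $\eta$. The second has inputs $(u_j+c_j)$ and noise $\eta+\zeta$. We claim that the $l$-th reception of agent $j$ differs between them by exactly $r_j[l]$.

Suppose this holds for all earlier receptions. For $j\ge2$, the predecessor's message then differs by $S_{\mu_j(l)}(c_{j-1},r_{j-1})$. For $j=1$ it does not differ, because $c_n=0$ and $r_n\equiv0$. Adding $\zeta_j[l]$ proves the claim by induction.

Agent $n$ therefore has the same input and the same receptions in both runs. Its estimate in the second run converges in probability to $\bar u$.

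On the other hand, a square-summable shift of an i.i.d. nondegenerate Gaussian sequence has a law equivalent to the original one [21]. Convergence in probability is preserved under an equivalent change of measure. The hypothesis, applied to the inputs $(u_j+c_j)$, shows that the same estimate converges to $\bar u+t/n$. Hence $t=0$. ∎

The remaining step is a dimension count of the kind used for controllability indices.

**Lemma 6.** Put $\delta_N=\dim Q_N-\dim Q_{N-1}$ and $\kappa_N=\dim T_N$. For every $N\ge1$,
$$\delta_N-\delta_{N+1}\ge\kappa_N-\kappa_{N-1}.$$

*Proof.* Let $Y=Q_{N-1}+(\{0\}\times T_N)\subset Q_N$. The two summands intersect in $\{0\}\times T_{N-1}$, so
$$\dim(Q_N/Y)=\delta_N-(\kappa_N-\kappa_{N-1}).$$
On the vector space of chains of length $N+1$, define two linear maps. The first takes the value of the first $N$ steps, modulo $Y$. The second takes the value of the whole chain, modulo $Q_N$, and maps onto $Q_{N+1}/Q_N$.

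Suppose a chain lies in the kernel of the first map. The value of its first $N$ steps is then $(v_N,t')+(0,t'')$, with $(v_N,t')\in Q_{N-1}$ and $t''\in T_N$. Append its last step to a chain of length $N-1$ with value $(v_N,t')$. This shows that $(v_{N+1},t'+c_{N+1})\in Q_N$. Adding $(0,t'')\in Q_N$ shows that the chain lies in the kernel of the second map.

Hence $\delta_{N+1}\le\dim(Q_N/Y)$. ∎

*Proof of Theorem 3.* For necessity, sum the inequality of Lemma 6 from $N$ onward. With Lemmas 4 and 5, this gives
$$\delta_N\ge\dim T_\infty-\kappa_{N-1}=p\qquad(1\le N\le n-1).$$
Thus $\dim Q_{n-1}\ge p(n-1)$. Since $T_{n-1}=\{0\}$, the projection of $Q_{n-1}$ to $\mathbb R^d$ is injective. Therefore $d\ge p(n-1)$.

For sufficiency, use messages of $n-1$ blocks of length $p$, padded with zeros if needed. Each agent keeps the running mean of its receptions, which is (3) with $\beta[m]=1/m$. It offers its own input followed by the first $n-2$ blocks of this mean.

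By Lemma 1 and induction on $q$, block $q$ of agent $i$'s mean converges almost surely to $u_{i-q}$, with indices modulo $n$. The same induction bounds the expected supremum of each block independently of the schedule. Every agent thus learns all the inputs and outputs their average. ∎

**Remark 3.** With synchronous rounds, the $n-1$ blocks above can be sent in rotation, so width $p$ suffices. The loss of the common clock costs exactly the factor $n-1$. In particular, for $n\ge4$, no choice of common gain sequences indexed by local counts makes (2) both exact and bounded. The requirement of identical matrices is essential. With a designated leader, width $2p$ suffices: one block carries partial sums and the other returns the average.

## VI. Conclusion

Without a common clock, a linear protocol with identical agents on a noisy directed ring must give up exactness, let its signals grow, or use messages long enough to relay all the data. ST-PushSum avoids all three on every strongly connected graph by sending one scalar more than PushSum. That scalar sets the tether weight and bounds the local error up to a random constant.

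The rate in Corollary 1.1 is slower than the best rates known with a common clock, and we do not claim that it is optimal. The best rate attainable with short, bounded messages under total asynchrony remains open.

## Appendix: Existence of the Margins

Let $\beta[m]\in(0,1]$ satisfy $\sum\beta=\infty$ and $\sum\beta^2<\infty$, and put $t_m=\sum_{l\ge m}\beta[l]^2$. Define
$$\rho[0]=1,\qquad \rho[m]=\max\Big\{t_m^{1/4},\ \Big(1-\frac{\beta[m]}2\Big)\rho[m-1]\Big\}.$$
Then
$$\frac{\beta[m]^2}{\rho[m]^2}\le\frac{t_m-t_{m+1}}{\sqrt{t_m}}\le2\big(\sqrt{t_m}-\sqrt{t_{m+1}}\big),$$
which is summable. For $m>m_0\ge1$,
$$\rho[m]\le\max\Big\{t_{m_0}^{1/4},\ \rho[m_0]\prod_{l=m_0+1}^m\Big(1-\frac{\beta[l]}2\Big)\Big\}.$$
Letting $m\to\infty$ and then $m_0\to\infty$ gives $\rho[m]\to0$. So Assumption 4 holds.

For (6), we have $\beta[m]^2/\rho[m]^2=m^{6\gamma-2}$, which is summable. For $m\ge2$,
$$\frac{\rho[m]}{\rho[m-1]}\ge\Big(1-\frac1m\Big)^{1/3}\ge1-\frac1{2m}\ge1-\frac{\beta[m]}2 .$$
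The case $m=1$ and the other two conditions are immediate.
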